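# Exact Cheeger Constants at Every Time for Products of Spheres and Light-Tailed Diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract.**

The Cheeger constants of a reversible Markov process at time $t$ are infima over all sets, and they are rarely known in dimension greater than one. We compute them, for every $t>0$, for any finite product of two kinds of factors: Brownian motions on round spheres, and one-dimensional Langevin diffusions whose invariant density is even, $C^1$, log-concave and lighter than the Gaussian in the sense of van Zwet. The infima are attained by cutting one factor in half. If the density is instead heavier than the Gaussian and the spectral gap is an eigenvalue, then at every time this cut fails to be optimal in high dimension. For the densities proportional to $e^{-|s|^p}$, $p>1$, the threshold is $p=2$.

## 1 Introduction

Cheeger's inequality bounds the spectral gap of a reversible Markov chain by the smallest normalized probability flow out of a set (Lawler and Sokal [14]). Yuen [19] applied it to the time-$t$ kernel of a diffusion and let $t\to0$. To justify the limit for Brownian motion on a circle, he used a theorem of Lehman to show that a half circle has the smallest normalized flow at every time. He had no such result in higher dimensions, and he treated the cube by a path bound which decays exponentially with the dimension.

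We ask what happens before the limit is taken. *Run several diffusions independently for a fixed time $t$. Can the product have a narrower bottleneck than each of its factors?*

At a fixed time, the optimal sets are known for one sphere (Baernstein and Taylor [1]) and for the Ornstein–Uhlenbeck process (Borell [8]). Both settings are rotation invariant. For other products, the closest results concern boundary measure, which describes the flow as $t\to0$. Among sets of measure $1/2$, half of one factor has the least boundary measure in the cube (Hadwiger [11]), in a class of log-concave product measures (Barthe and Maurey [5]) and in products of spheres (Barthe [3]). See [4] for the corresponding local problem. The Gaussian comparison used in [5] and [3] is not sharp at positive times. For standard Brownian motion in the unit cube it gives correlations of order $e^{-\pi t}$, while the true order is $e^{-\pi^2t/2}$.

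We show that the answer depends on how the factors compare with the Gaussian. Consider a Langevin diffusion with an even $C^1$ log-concave density, and the increasing map which carries this density to the standard Gaussian. Call the diffusion *light* if this map is convex to the right of the origin, and *heavy* if it is concave and not linear there. Our results are the following.

* In a product of light diffusions and Brownian motions on spheres, half of one factor attains the Cheeger constants at every time (Theorem 4.1). This follows from a sharp Borell-type inequality for pairs of sets.
* For a heavy diffusion whose spectral gap is an eigenvalue, and for every fixed time, half of one factor is not optimal in a product of sufficiently many copies (Theorem 5.1).

The main step is one-dimensional. To each pair of half-lines we attach the angle of the Gaussian pair with the same flow. For a light diffusion we prove that this angle is smallest when both half-lines end at the median. The proof is a maximum principle which uses the forward and backward equations together.

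The rest of this section fixes notation and quotes the results we need. Section 2 shows that Gaussian bounds on the flow pass to products. Section 3 proves the one-dimensional bound. Sections 4 and 5 contain the two main theorems, and Section 6 lists some open questions. Three small-time estimates are proved in the Appendix.

### 1.1 Basic Notations and the Cheeger Constants

Let $P^t$ be a Markov semigroup, reversible with respect to a probability measure $\mu$, and let $(X_t)$ be the stationary process. Put

$$Q_t(A,B)=\Pr(X_0\in A,\ X_t\in B),\qquad k_t(A)=\frac{Q_t(A,A^c)}{\mu(A)\mu(A^c)},\qquad h_t(A)=\frac{Q_t(A,A^c)}{\mu(A)}.$$

The Cheeger constants are

$$k_t=\inf_{0<\mu(A)<1}k_t(A),\qquad h_t=\inf_{0<\mu(A)\le1/2}h_t(A).$$

As in [19], the *$k$-condition* is the identity

$$\limsup_{t\to0}\frac{k_t}{\sqrt t}=\inf_A\ \limsup_{t\to0}\frac{k_t(A)}{\sqrt t},\tag{1}$$

and the *$h$-condition* is the same identity for $h_t$. The normalizing factor $M_t$ of [19] equals $1$ for the products we study.

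We write $\gamma$, $\phi$ and $\Phi$ for the standard Gaussian measure, density and distribution function.

### 1.2 Light and Heavy Diffusions

Let $0<\ell\le\infty$ and $\sigma>0$. Let $\mu$ have an even density $q=e^{-V}$ on $(-\ell,\ell)$, with $V$ convex and $C^1$, and let $F$ be its distribution function. By a *symmetric log-concave diffusion* we mean

$$dX_t=\sigma\,dB_t-\tfrac12\sigma^2V'(X_t)\,dt,$$

reflected at the endpoints if it reaches them. Its Dirichlet form is $\mathcal E(g,g)=\frac{\sigma^2}{2}\int g'^2d\mu$, defined on all locally absolutely continuous $g$ with $g,g'\in L^2(\mu)$. Its *half* is the set $H=(-\ell,0]$.

The map $S=\Phi^{-1}\circ F$ is odd and carries $\mu$ to $\gamma$. In the coordinate $x=S(s)$,

$$\mathcal E(g,g)=\int_{\mathbb R}\kappa\,g'^2\,d\gamma,\qquad \kappa(S(s))=\tfrac12\sigma^2S'(s)^2.\tag{2}$$

**Definition 1.1.** *A symmetric log-concave diffusion is* light *if $S$ is convex on $[0,\ell)$. It is* heavy *if $S$ is concave and not linear on $[0,\ell)$.*

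This is comparison with the Gaussian in van Zwet's order for symmetric laws [17]. In terms of (2), light means that $\kappa$ is nondecreasing in $|x|$. Heavy means that $\kappa$ is nonincreasing in $|x|$ and not constant.

**Lemma 1.1.** *(a) If $V'$ is convex on $[0,\ell)$, the diffusion is light. (b) If $\ell=\infty$ and $V'$ is concave and not linear on $[0,\infty)$, the diffusion is heavy.*

*Proof.* (a) Suppose $S$ is not convex on $[0,\ell)$. By raising a suitable chord slightly, we find $\alpha>0$, $\beta$ and $0\le s_1<s_2<s_3$ such that $E(s)=F(s)-\Phi(\alpha s+\beta)$ has signs $-,+,-$ at these points. Since $E(\ell-)\ge0$, the derivative $E'$ has signs $+,-,+$ at some points $r_1<r_2<r_3$ with $r_1>s_1$. The sign of $E'$ is the sign of

$$\psi(s)=\tfrac12(\alpha s+\beta)^2-V(s)+\log(\sqrt{2\pi}/\alpha).$$

So $\psi'$ is negative somewhere in $(r_1,r_2)$ and positive somewhere in $(r_2,r_3)$. As $\psi'$ is concave, it is negative on all of $[0,r_1]$. In particular $\alpha\beta=\psi'(0)<0$, so $E(0)>0$. But also $\psi>0$ on $[0,r_1]$, so $E(0)\le E(s_1)<0$. This is a contradiction.

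(b) Reverse all the signs and use $E(\infty)=0$. The map $S$ is linear only when $V'$ is linear. Q.E.D.

Thus reflecting Brownian motion on an interval is light. The density proportional to $e^{-|s|^p}$ gives a light diffusion for $p\ge2$ and a heavy one for $1<p<2$.

Consider also Brownian motion on the round sphere of dimension $m\ge1$ and radius $r$. Its signed distance from an equator is the symmetric log-concave diffusion with $\ell=\pi r/2$ and $V'(s)=\frac{m-1}{r}\tan\frac sr$. This *latitude process* is light. The *half* of a sphere is a hemisphere.

### 1.3 Gaussian Pairs and Some Known Results

For $0\le\theta\le\pi/2$, let $(Z,Z')$ be a standard Gaussian pair with correlation $\cos\theta$. Define

$$N_\theta(x,y)=\Pr(Z\le x,\ Z'\le y),\qquad J_\theta(a,b)=N_\theta(\Phi^{-1}(a),\Phi^{-1}(b)).$$

Throughout the paper we use the abbreviations

$$\xi=\frac{x+y}{2},\quad \eta=\frac{x-y}{2},\quad \tau=\tan\frac\theta2,\quad \zeta=\frac{y-x\cos\theta}{\sin\theta}=\xi\tau-\frac{\eta}{\tau}.\tag{3}$$

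The classical formulas for the derivatives of $N$ read

$$\partial_xN_\theta=\phi(x)\Phi(\zeta),\qquad -\partial_\theta N_\theta=\phi(x)\phi(\zeta)=\frac1{2\pi}\exp\Big\{-\frac{\xi^2}{1+\cos\theta}-\frac{\eta^2}{1-\cos\theta}\Big\}.\tag{4}$$

So $J_\theta(a,b)$ decreases from $\min(a,b)$ to $ab$ as $\theta$ goes from $0$ to $\pi/2$, and $N_\theta(0,0)=\frac12-\frac{\theta}{2\pi}$.

We shall use three known results.

**Theorem 1.2 (Borell [8]; see also [15], Theorem 1.1).** *Let $Z,Z'$ be Gaussian vectors in $\mathbb R^n$ whose coordinate pairs are independent standard Gaussian pairs with correlation $\cos\theta$. For Borel sets $A,B$ of Gaussian measures $a,b$, we have $\Pr(Z\in A,Z'\in B)\le J_\theta(a,b)$.*

**Theorem 1.3 (Baernstein and Taylor [1]).** *Let a bounded kernel on a round sphere be a nonincreasing function of distance. Its integral over $A\times B$ does not decrease when $A$ and $B$ are replaced by concentric caps of the same measures.*

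This applies to the heat kernel of a sphere, which decreases with distance (see [9]).

**Theorem 1.4 (Karlin and McGregor [13]; Karlin [12], Chapter 5).** *The transition kernel of a strong Markov process with continuous paths on an interval is totally positive. Hence, for bounded $g$, the function $P^tg$ has at most as many sign changes as $g$. If the two numbers are equal and finite, the signs occur in the same order.*

Applying this to $g$ minus a constant, we see that a conservative one-dimensional diffusion preserves nonincreasing functions. It also preserves quasi-concave functions, that is, functions whose upper level sets are intervals.

## 2 From One Factor to a Product

**Definition 2.1.** *A pair of random elements $(X,Y)$ is* $\theta$-dominated *if, for all measurable $A$ and $B$,*

$$\Pr(X\in A,\ Y\in B)\le J_\theta\big(\Pr(X\in A),\Pr(Y\in B)\big).$$

A $\theta$-dominated pair is also dominated with any smaller angle.

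The next lemma is a fixed-time analogue of the tensorization of Gaussian isoperimetry in [5]. The functional inequality (5) and its relation to subgraphs come from Mossel and Neeman [15], who treat Gaussian pairs. An induction on coordinates using $J_\theta$, with error terms, appears in De, Mossel and Neeman [10]. The comparison of level sets is the usual concordance argument (see Tchen [16]).

**Lemma 2.1.** *If $(X_1,Y_1),\dots,(X_n,Y_n)$ are independent $\theta$-dominated pairs, then $((X_1,\dots,X_n),(Y_1,\dots,Y_n))$ is $\theta$-dominated.*

*Proof.* We first show that a $\theta$-dominated pair satisfies

$$\mathbb E\,J_\theta(f(X),g(Y))\le J_\theta(\mathbb Ef(X),\mathbb Eg(Y))\tag{5}$$

for all measurable $f,g$ with values in $[0,1]$.

Let $(Z_1,Z_1')$ and $(Z_2,Z_2')$ be standard Gaussian pairs with correlation $\cos\theta$, independent of each other and of $(X,Y)$. Choose nonincreasing functions $f^*,g^*$ such that $f^*(Z_1)$ has the law of $f(X)$ and $g^*(Z_1')$ has the law of $g(Y)$. Their upper level sets are left half-lines. Conditioning on $(Z_2,Z_2')$ and using domination, we get

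$$\begin{aligned}\mathbb E\,J_\theta(f(X),g(Y))&=\Pr\big(f(X)\ge\Phi(Z_2),\ g(Y)\ge\Phi(Z_2')\big)\\&\le\Pr\big(f^*(Z_1)\ge\Phi(Z_2),\ g^*(Z_1')\ge\Phi(Z_2')\big).\end{aligned}$$

The two planar sets in the last line have Gaussian measures $\mathbb Ef(X)$ and $\mathbb Eg(Y)$. So Theorem 1.2 gives (5).

By induction it is enough to treat $n=2$. Given $A$ and $B$, put $f(x)=\Pr((x,X_2)\in A)$ and $g(y)=\Pr((y,Y_2)\in B)$. Domination of the second pair gives

$$\Pr((X_1,X_2)\in A,\ (Y_1,Y_2)\in B)\le\mathbb E\,J_\theta(f(X_1),g(Y_1)).$$

Now apply (5) to the first pair. Q.E.D.

**Lemma 2.2.** *If $(X_0,X_t)$ is $\theta$-dominated, then $k_t\ge2\theta/\pi$ and $h_t\ge\theta/\pi$.*

*Proof.* Let $\mu(A)=a=\Phi(x)$. By (4),

$$Q_t(A,A^c)\ge a-J_\theta(a,a)=\frac1{2\pi}\int_0^\theta e^{-x^2/(1+\cos\omega)}\,d\omega.$$

The right side is concave in $\theta$. It vanishes at $0$ and equals $a(1-a)$ at $\pi/2$, so it is at least $\frac{2\theta}{\pi}a(1-a)$. Finally, $h_t\ge k_t/2$. Q.E.D.

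## 3 One-Dimensional Diffusions

For a symmetric log-concave diffusion or a sphere, with half $H$, define the *central angle*

$$\theta^*(t)=2\pi\,Q_t(H,H^c).\tag{6}$$

Taking $A=B=H$ shows that $(X_0,X_t)$ cannot be dominated with an angle larger than $\theta^*(t)$. In this section we prove that light diffusions and spheres are dominated with exactly this angle.

### 3.1 Reduction to Half-Lines

The following lemma is a form of parabolic symmetrization (compare [2], [8]), based on the isoperimetric property of half-lines [7]. We include a short proof.

**Lemma 3.1.** *For a symmetric log-concave diffusion, $Q_t(A,B)$ does not decrease when $A$ and $B$ are replaced by left half-lines of the same measures.*

*Proof.* Use the coordinate $a=F(s)\in(0,1)$, so that $\mu$ is Lebesgue measure. The form becomes $\int_0^1I^2g'^2$, where $I=\frac{\sigma}{\sqrt2}\,q\circ F^{-1}$ is concave and symmetric about $1/2$. Testing the heat equation against Lipschitz functions that are constant near the endpoints gives, for bounded $g$ and $t>0$,

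$$\partial_t\int_0^aP^tg=I(a)^2(P^tg)'(a),\qquad 0<a<1.\tag{7}$$

Fix $B$, and put $u=P^t1_B$ and $C(t,a)=Q_t([0,a],[0,|B|])$. Then $\partial_tC=I^2C_{aa}$ by (7), and $C_{aa}\le0$ by Theorem 1.4.

By approximation, it is enough to consider unions $A$ of at most $j$ intervals, for each fixed $j$. For $\epsilon>0$ and $0\le t\le T$, let

$$W(t,A)=Q_t(A,B)-C(t,|A|)-\epsilon t.$$

This is a continuous function of $t$ and the $2j$ endpoints. Suppose its maximum is positive. At a maximum point, $t>0$ and $0<|A|<1$.

Merge touching intervals and discard degenerate ones. Let $z_i$ be the boundary points of $A$ in $(0,1)$, with outward directions $\nu_i=\pm1$. Move each $z_i$ to $z_i+\delta\nu_iI(z_i)$. The second derivative of $W$ at $\delta=0$ is nonpositive. Together with (7), this gives

$$\partial_tQ_t(A,B)=\sum_i\nu_iI(z_i)^2u'(z_i)\le C_{aa}(t,|A|)\Big(\sum_iI(z_i)\Big)^2.$$

Set $I(0)=0$ and regard $I$ as a function on $\mathbb R/\mathbb Z$. It is a concave nondecreasing function of the distance to $0$, so it is even and subadditive. Since $|A|\equiv\sum\nu_iz_i\pmod 1$, we have $\sum I(z_i)\ge I(|A|)$.

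It follows that $\partial_tW\le-\epsilon$, which is impossible at a maximum with $t>0$. So $W\le0$, and we let $\epsilon\to0$. Q.E.D.

### 3.2 A Truncated Diffusion and Its Angle

We now work in the Gaussian coordinate (2). To obtain a compact state space, we collapse each tail to a point.

Fix $L\ge1$ and a smooth positive even function $\kappa$ on $[-L,L]$ with $\kappa'\ge0$ on $[0,L]$. Let $\gamma_L$ equal $\gamma$ on $(-L,L)$, with atoms of mass $\Phi(-L)$ at $\pm L$. In Sections 3.2 and 3.3 and in the Appendix, $P^t$ is the semigroup on $L^2(\gamma_L)$ of the form

$$\int_{-L}^L\kappa g'^2\,d\gamma,\qquad g\in H^1(-L,L).$$

It is an irreducible diffusion with sticky endpoints. Integration by parts shows that its generator acts on $C^2[-L,L]$ by

$$\mathcal Lg=\frac{(\kappa\phi g')'}{\phi}\ \text{ on }(-L,L),\qquad \mathcal Lg(\pm L)=\mp\frac{\kappa(L)\phi(L)}{\Phi(-L)}\,g'(\pm L).\tag{8}$$

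For $|x|\le L$, let $\chi_x$ be the indicator of $\{-L\}\cup(-L,x)$, a set of measure $\Phi(x)$. Put

$$K(t,x,y)=\langle\chi_x,P^t\chi_y\rangle,\qquad u(t,x,y)=(P^t\chi_y)(x).$$

Both functions are smooth on $(0,\infty)\times[-L,L]^2$. This follows from the eigenfunction expansion: the eigenvalues grow quadratically, and each $C^j$ norm of an eigenfunction is bounded by a polynomial in its eigenvalue.

By Theorem 1.4, $u$ is nonincreasing in $x$, and by irreducibility $0<u<1$. Therefore

$$\Phi(x)\Phi(y)\le K<\min(\Phi(x),\Phi(y)).$$

So there is a unique smooth function $\theta=\theta(t,x,y)\in(0,\pi/2]$ such that

$$K(t,x,y)=N_{\theta}(x,y).\tag{9}$$

In statistical language, $\cos\theta$ is the tetrachoric correlation of the two events. Reversibility and evenness give

$$\theta(t,x,y)=\theta(t,y,x)=\theta(t,-x,-y).\tag{10}$$

Let

$$w=-\theta_x,\qquad \mathcal T=\{(x,y):|y|\le x\le L\}.$$

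Our aim is to prove that $w\le0$ on the triangle $\mathcal T$. On $\mathcal T$ we have $\xi,\eta\in[0,L]$. A dot will denote the derivative in $t$.

The equation in the next lemma is analogous to the equation for implied volatility in a local volatility model [6].

**Lemma 3.2.** *We have $\dot\theta\ge0$, and*

$$u=\Phi(\zeta)+\phi(\zeta)\,w,\tag{11}$$

$$\frac{\dot\theta}{\kappa(x)}=-w_x+G(\xi,\eta,\theta,w),\tag{12}$$

*where*

$$G=\cot\theta+\tau^{-2}\Big(\eta w+\frac{\eta^2w^2}{\sin\theta}\Big)+\tau^{2}\Big(\xi w-\frac{\xi^2w^2}{\sin\theta}\Big).\tag{13}$$

*Moreover, $w=0$ at the origin and $w\le0$ when $x=L$.*

*Proof.* Since $K_x=\phi(x)u$, differentiating (9) in $x$ and using (4) gives (11).

By (8), $\dot K=\kappa\phi u_x$, because the contribution of the atom at $-L$ cancels the boundary term there. By (4), $\dot K=-\phi(x)\phi(\zeta)\dot\theta$. Hence $\dot\theta=-\kappa u_x/\phi(\zeta)\ge0$.

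Since $d\tau/d\theta=\tau/\sin\theta$, the total derivative of $\zeta$ in $x$ is

$$-\cot\theta-\frac{(\xi\tau+\eta/\tau)\,w}{\sin\theta}.$$

Differentiating (11) in $x$, we obtain

$$\frac{\dot\theta}{\kappa}=-w_x+(1-\zeta w)\Big(\cot\theta+\frac{(\xi\tau+\eta/\tau)\,w}{\sin\theta}\Big).$$

Expanding the product gives (13).

At the origin, $w=0$ by (10). At $x=L$, with $\theta=\theta(t,L,y)$,

$$\Phi(-L)\,u=\Phi(y)-K=\Phi(y)-N_\theta(L,y)=\int_L^\infty\Phi\Big(\frac{y-z\cos\theta}{\sin\theta}\Big)d\gamma(z)\le\Phi(-L)\Phi(\zeta).$$

So $w\le0$ there, by (11). Q.E.D.

Equation (12) is singular at $t=0$, where $\theta$ vanishes. The following estimates control the singularity. From now on, $M$ denotes positive constants depending only on $L$ and $\kappa$.

**Lemma 3.3.** *For all $t>0$:*

*(a) $\theta^2\le Mt$ on $\mathcal T$.*

*(b) $w(t,y,y)\le M\sqrt t$ for $0\le y\le L$.*

*(c) $\dot\theta(t,y,y)\le M\,\theta(t,y,y)/t$ for $0\le y\le L$.*

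*Proof.* See the Appendix.

### 3.3 A Maximum Principle on the Triangle

No boundary values of $w$ are known on the sides $y=\pm x$ of $\mathcal T$. In their place we use the symmetry (10), by which $\theta$ satisfies a parabolic equation in $y$ as well as in $x$. On these sides we differentiate (12) in an oblique direction. The direction is chosen so that the third derivatives of $\theta$ combine into the second derivative of $w$ along the side.

**Lemma 3.4.** *Fix $t>0$, and suppose that $w(t,\cdot,\cdot)$ attains a positive maximum over $\mathcal T$ at $(x,y)$. Then, at this point,*

$$\dot w\le-\frac{w^2}{Mt}\quad\text{if }y\ne x,\qquad\qquad \dot w\le M(1+t^2)\,w\quad\text{if }y=x.\tag{14}$$

*Proof.* By Lemma 3.2, $0<x<L$. Define

$$D=\partial_x\ \text{ if }|y|<x,\qquad D=\tfrac14(\partial_x+3\epsilon\,\partial_y)\ \text{ if }y=\epsilon x,\ \epsilon=\pm1.$$

We claim that at the maximum point

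$$D\theta=-w,\qquad D\dot\theta=-\dot w,\qquad Dw_x\le0,\qquad Dw=-\tfrac12w_x\ge0.\tag{15}$$

If $|y|<x$, this is clear, since $w_x=0$ and $w_{xx}\le0$.

Suppose $y=\epsilon x$. The identity $\theta(t,x,y)=\theta(t,\epsilon y,\epsilon x)$ implies that, on this line and at all times,

$$\epsilon\theta_y=\theta_x,\qquad w_{yy}=\epsilon w_{xy}.$$

The first relation gives the first two statements of (15). Since $w$ has a maximum along the line,

$$w_x+\epsilon w_y=0,\qquad 0\ge w_{xx}+2\epsilon w_{xy}+w_{yy}=4Dw_x.$$

Finally $w_x\le0$, because $\partial_x$ points into $\mathcal T$. This proves (15).

Apply $D$ to (12). Since $\dot\theta\ge0$ and $D\kappa\ge0$, we obtain

$$\frac{\dot w}{\kappa}=-\frac{\dot\theta\,D\kappa}{\kappa^2}+Dw_x-Rw-G_w\,Dw\le-Rw-G_w\,Dw,\tag{16}$$

where

$$R=\frac{G_\xi\,D\xi+G_\eta\,D\eta}{w}-G_\theta.$$

Put $\rho=\cos\theta$, $\alpha=\eta w/\sin\theta$ and $\beta=\xi w/\sin\theta$. All three are nonnegative. From (13) and the identity $1/\sin^2\theta=\frac14(\tau^{-2}+2+\tau^2)$, we get

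$$G_\eta=\tau^{-2}w(1+2\alpha),\qquad G_\xi=\tau^2w(1-2\beta),\qquad G_w=\tau^{-2}\eta(1+2\alpha)+\tau^2\xi(1-2\beta),$$

$$-G_\theta=\tfrac12+\tau^{-2}\big[\tfrac14+2\alpha+(2+\rho)\alpha^2\big]+\tau^2\big[\tfrac14-2\beta+(2-\rho)\beta^2\big].$$

Define

$$R_1=\tau^{-2}\big[\tfrac34+3\alpha+(2+\rho)\alpha^2\big],\qquad R_2=\tau^2\big[\tfrac34-3\beta+(2-\rho)\beta^2\big].$$

Minimizing over $\beta$ and using $\tau^2=(1-\rho)/(1+\rho)$, we find

$$R_2\ge-\frac34\cdot\frac{1-\rho}{2-\rho}\ge-\frac38.$$

There are three cases.

*Case 1. $|y|<x$.* Here $D\xi=D\eta=\frac12$ and $Dw=0$. So $R=\frac12+R_1+R_2\ge R_1$.

*Case 2. $y=-x$.* Here $\xi=\beta=0$, $D\xi=-\frac14$ and $D\eta=\frac12$. So $R=\frac12+R_1$ and $G_w\ge0$.

In both cases (16) gives $\dot w\le-\kappa R_1w$. To estimate $R_1$, we show that $w\le M(1+\alpha)$. If $\eta\ge\sin\theta$, then $w\le\alpha$. If $\eta<\sin\theta$, then $|\zeta|\le L+2$ by (3), so (11) and $u\le1$ give $w\le1/\phi(L+2)$. Also $\tau^2\le\theta^2\le Mt$ by Lemma 3.3(a). Hence $R_1\ge w/(Mt)$, which proves the first part of (14).

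*Case 3. $y=x$.* Here $\eta=\alpha=0$, $D\xi=\frac12$ and $D\eta=-\frac14$. The terms in $\tau^{-2}$ cancel, and $R=\frac12+R_2>0$. Since $\tau^2/\sin\theta\le\theta$, we have

$$-G_w\le2L^2\theta w.$$

By (15), (12), (13) and Lemma 3.3(c),

$$0\le2Dw=\frac{\dot\theta}{\kappa}-G\le\frac{M\theta}{t}+L^2\theta w^2.$$

So (16) gives $\dot w\le M\theta^2(t^{-1}+w^2)\,w$. The second part of (14) now follows from Lemma 3.3(a) and (b). Q.E.D.

**Proposition 3.5.** *For all $t>0$ and $x,y\in[-L,L]$, we have $\theta(t,x,y)\ge\theta(t,0,0)$.*

*Proof.* Let $m(t)=\max_{\mathcal T}w(t,\cdot,\cdot)$. This function is nonnegative and locally Lipschitz on $(0,\infty)$. Wherever it is differentiable, $m'$ equals $\dot w$ at any maximum point.

We first show that $m(t)\le M_0\sqrt t$, where $M_0$ is the constant of Lemma 3.3(b). Suppose that $m(t_1)>M_0\sqrt{t_1}$. If $t\le t_1$ and $m(t)>M_0\sqrt{t_1}$, the maximum is not attained on the side $y=x$. So $m'\le-m^2/(Mt)<0$ at almost every such $t$.

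It follows that $m\ge m(t_1)$ on all of $(0,t_1]$, and that $(1/m)'\ge1/(Mt)$ almost everywhere on this interval. Integrating from $\delta$ to $t_1$ and letting $\delta\to0$ gives $1/m(t_1)=\infty$, a contradiction.

Thus $m(0+)=0$. By (14), $m'\le M(1+t^2)m$ almost everywhere. Gronwall's inequality gives $m\equiv0$, that is, $\theta_x\ge0$ on $\mathcal T$.

Along the sides of $\mathcal T$ we have $\frac{d}{dx}\theta(t,x,\pm x)=2\theta_x\ge0$. Hence, on $\mathcal T$,

$$\theta(t,x,y)\ge\theta(t,|y|,y)\ge\theta(t,0,0).$$

The symmetries (10) extend this to the whole square. Q.E.D.

### 3.4 Removing the Truncation

**Theorem 3.6.** *For a light diffusion, and for Brownian motion on a round sphere, $(X_0,X_t)$ is $\theta^*(t)$-dominated for every $t>0$.*

*Proof.* Consider a light diffusion in the coordinate (2). For each integer $L\ge1$, choose a smooth even function $\kappa_L$ on $[-L,L]$, nondecreasing on $[0,L]$, with $\kappa\le\kappa_L\le(1+1/L)\kappa$. Let $\mathcal E_L$ and $P_L^t$ be the form and semigroup of Section 3.2 for $\kappa_L$.

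Identify $L^2(\gamma_L)$ with the functions in $L^2(\gamma)$ that are constant on each of the two tails beyond $\pm L$. The domains of the forms $\mathcal E_L$ increase with $L$, and $\mathcal E\le\mathcal E_L\le(1+1/L)\mathcal E$ on them. Their union is a core for $\mathcal E$. Indeed, bounded functions form a core, and a bounded function is approximated in the form norm by freezing its values beyond $\pm L$.

Let $f$ be bounded and constant near $+\infty$ and near $-\infty$. For $\lambda>0$,

$$\int_0^\infty e^{-\lambda t}\langle f,P^tf\rangle\,dt=\sup_g\big\{2\langle f,g\rangle-\lambda\|g\|^2-\mathcal E(g,g)\big\}.$$

The same formula holds for $P_L^t$ and $\mathcal E_L$ when $L$ is large, and by the last paragraph these suprema converge to the one above. So the spectral measures of $f$ converge weakly, and $\langle f,P_L^tf\rangle\to\langle f,P^tf\rangle$. By polarization,

$$K_L(t,x,y)\to Q_t((-\infty,x],(-\infty,y]).$$

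In particular, $\theta_L(t,0,0)\to\theta^*(t)$. Proposition 3.5 says that $K_L(t,x,y)\le N_{\theta_L(t,0,0)}(x,y)$. In the limit,

$$Q_t((-\infty,x],(-\infty,y])\le N_{\theta^*(t)}(x,y).\tag{17}$$

Lemma 3.1 extends this bound to all pairs of sets.

On a sphere, Theorem 1.3 reduces the problem to concentric caps. These are half-lines for the latitude process, which is light, so (17) applies. Q.E.D.

## 4 Products of Light Diffusions and Spheres

Consider $n$ independent factors, each a light diffusion or a Brownian motion on a round sphere. The factors may have different potentials, dimensions, radii and speeds. Let $\theta_i^*(t)$ be the central angle of the $i$th factor. Let $H_i$ be the set of points whose $i$th coordinate lies in the half of that factor.

**Theorem 4.1.** *For such a product and any $t>0$, put $\theta=\min_i\theta_i^*(t)$. Then, for all Borel sets $A$ and $B$,*

$$Q_t(A,B)\le J_\theta(\mu(A),\mu(B)).\tag{18}$$

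*Moreover,*

$$k_t=\min_ik_t(H_i)=\frac{2\theta}{\pi},\qquad h_t=\min_ih_t(H_i)=\frac{\theta}{\pi}.\tag{19}$$

*In particular, each Cheeger constant of the product is the minimum of the corresponding constants of the factors.*

*Proof.* By Theorem 3.6, every factor is $\theta$-dominated. So Lemma 2.1 gives (18). Lemma 2.2 gives the lower bounds in (19). By (6), they are attained at $H_i$ when $\theta_i^*(t)=\theta$. The last statement follows by comparison with the case $n=1$. Q.E.D.

**Remark.** For a sphere, $\theta^*(t)$ is the expected angle between $X_0$ and $X_t$, seen from the centre. This is because a uniformly random hemisphere separates two points at angle $\omega$ with probability $\omega/\pi$.

**Corollary 4.2.** *Every product in Theorem 4.1 satisfies the $k$-condition and the $h$-condition, and*

$$\lim_{t\to0}\frac{h_t}{\sqrt t}=\frac12\lim_{t\to0}\frac{k_t}{\sqrt t}=\sqrt{\frac2\pi}\ \min_i\sigma_iq_i(0).\tag{20}$$

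*For a sphere, $q_i$ is the density of the latitude process.*

*Proof.* For one factor, $Q_t(H,H^c)=\int_0^\ell\Pr_s(X_t\le0)\,q(s)\,ds$. The drift is bounded near $0$. So starting points beyond a small fixed distance contribute an exponentially small amount, and for the others the substitution $s=z\sqrt t$ and dominated convergence give

$$\frac{Q_t(H,H^c)}{\sqrt t}\to q(0)\int_0^\infty\Phi(-z/\sigma)\,dz=\frac{\sigma q(0)}{\sqrt{2\pi}}.$$

With (19), this proves (20). It also shows that the limits are attained by a fixed set $H_i$, which gives the inequality $\ge$ in (1). The reverse inequality always holds. Q.E.D.

**Example 4.3.** For reflecting Brownian motion in a box with longest side $d$ and diffusion matrix $\sigma^2I$, (19) and a cosine expansion give

$$k_t=2h_t=\frac8{\pi^2}\sum_{j\ \mathrm{odd}}\frac{1-e^{-j^2\pi^2\sigma^2t/(2d^2)}}{j^2}$$

in every dimension. For the periodic diffusion on the same box, replace $d$ by $d/2$. So the limit Cheeger bounds $\sigma^2/(\pi d^2)$ and $4\sigma^2/(\pi d^2)$, found in [19] for $n=1$, take the same values for all $n$.

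**Example 4.4.** In [19], the $h$-condition on the circle is proved by finding one set which is optimal at all times. In a product, no such set need exist.

Take standard Brownian motion on $[0,d]\times\mathbb S^2$, where $\mathbb S^2$ is the unit sphere and $2<d<\pi/\sqrt2$. The central densities of the two factors satisfy $1/d<1/2$, so cutting the interval is strictly better for small $t$. Their spectral gaps satisfy $\pi^2/(2d^2)>1$. As $t\to\infty$, $1-k_t(H_i)$ decays at the exponential rate given by the gap of the $i$th factor. So cutting the sphere is strictly better for large $t$.

Now $k_t(A)$ is analytic in $t>0$. By (19), a set which is optimal for all small $t$ must therefore satisfy $k_t(A)=k_t(H_1)$ for all $t$. It is then not optimal for large $t$.

## 5 Products of Heavy Diffusions

We now show that the conclusion of Theorem 4.1 fails on the other side of the Gaussian, and that it fails at every time. The competing sets are the threshold sets used by Witsenhausen [18]. The work lies in the strict inequality (21).

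**Theorem 5.1.** *Consider a heavy diffusion whose spectral gap $\lambda>0$ is an eigenvalue. Then, for every $t>0$,*

$$\arccos e^{-\lambda t}<\theta^*(t).\tag{21}$$

*Consequently, for each $t>0$ and all sufficiently large $n$, the product of $n$ copies contains a set $A_n$ of measure $1/2$ with $Q_t(A_n,A_n^c)<Q_t(H_1,H_1^c)$.*

*Proof.* We use the coordinate (2), in which $\kappa$ is nonincreasing in $|x|$ and not constant.

An eigenfunction $v$ for $\lambda$ is monotone. Otherwise $\int_0^x|v'|$ would have the same energy and larger variance, and its truncations would violate the Poincaré inequality. Replacing $v$ by $\pm(v(x)-v(-x))$, we may take it odd and nondecreasing. Then $\kappa\phi v'=\lambda\int_x^\infty v\,d\gamma>0$.

The function $x$ belongs to the form domain, since $\kappa$ is bounded. The identity $\mathcal E(v,x)=\lambda\langle v,x\rangle$ and Gaussian integration by parts give

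$$\int(\kappa-\lambda)\,v'\,d\gamma=0.\tag{22}$$

For $r>0$, let $u_r=P^r\operatorname{sgn}$. This function is odd and nondecreasing. We claim that $u_r'/v'$ is nonincreasing in $|x|$.

For $b>0$, the odd function $\operatorname{sgn}-be^{\lambda r}v$ is quasi-concave on $[0,\infty)$: it jumps from $0$ to $1$ at the origin and then decreases. On odd functions, $P^r$ acts as the semigroup of the diffusion stopped at $0$. By Theorem 1.4, applied to truncations, $u_r-bv$ is quasi-concave on $[0,\infty)$. So $u_r'-bv'$ cannot pass from negative to positive values there. Since $b>0$ is arbitrary, the claim follows.

We compare $u_r$ with the Ornstein–Uhlenbeck flow of rate $\lambda$ started from $\operatorname{sgn}$:

$$f_r(x)=2\Phi\Big(\frac{x}{\sqrt{e^{2\lambda r}-1}}\Big)-1,\qquad \partial_rf_r=\lambda(f_r''-xf_r').$$

For $0<r<t$,

$$\frac{d}{dr}\langle u_{t-r},f_r\rangle=\int(\kappa-\lambda)\,u_{t-r}'f_r'\,d\gamma=\int(\kappa-\lambda)\,\frac{u_{t-r}'f_r'}{v'}\;v'\,d\gamma.$$

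The functions $\kappa-\lambda$ and $u_{t-r}'f_r'/v'$ are continuous and nonincreasing in $|x|$. Neither is constant, the second because it is not identically zero and tends to $0$ at infinity. By (22), the first has mean zero under the finite measure $v'\,d\gamma$, which has full support. So the integral is strictly positive, by Chebyshev's association inequality. Integrating in $r$, we get

$$1-\frac2\pi\theta^*(t)=\langle u_t,\operatorname{sgn}\rangle<\langle\operatorname{sgn},f_t\rangle=1-\frac2\pi\arccos e^{-\lambda t}.$$

This is (21).

Finally, let $A_n=\{v(x_1)+\dots+v(x_n)\le0\}$. It has measure $1/2$, because $v$ is odd and strictly increasing. The correlation of $v(X_0)$ and $v(X_t)$ is $e^{-\lambda t}$. By the central limit theorem and (21),

$$Q_t(A_n,A_n^c)\to\frac{\arccos e^{-\lambda t}}{2\pi}<\frac{\theta^*(t)}{2\pi}=Q_t(H_1,H_1^c).$$

Q.E.D.

**Corollary 5.2.** *Fix $p>1$ and $t>0$. Consider the Langevin diffusion on $\mathbb R^n$ with invariant density proportional to $\exp\{-\sum_i|s_i|^p\}$. The half-space $\{s_1\le0\}$ attains $k_t$ for every $n$ if and only if $p\ge2$. The same holds for $h_t$.*

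*Proof.* For $p\ge2$, use Lemma 1.1(a) and Theorem 4.1. For $1<p<2$, the one-dimensional spectrum is discrete because $V'(s)\to\infty$. Use Lemma 1.1(b) and Theorem 5.1. Q.E.D.

## 6 Conclusion and Future Research

For products of light diffusions and spheres, the Cheeger constants at any time reduce to one number for each factor, namely the flow across its middle. For heavy diffusions whose gap is an eigenvalue, many coordinates together give a smaller flow than this, at every time.

Several questions remain. We have not classified all the optimal sets in Theorem 4.1. Gaussian factors show that there can be others, since for identical Ornstein–Uhlenbeck factors every half-space through the origin is optimal.

In the heavy case, the proof of Theorem 5.1 shows that the limit of $k_t$ as $n\to\infty$ is at most $\frac2\pi\arccos e^{-\lambda t}$. We do not know its exact value.

Finally, many diffusions are neither light nor heavy. It would be interesting to describe, for these, the set of times at which cutting one factor is optimal in all dimensions.

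## Appendix

*Proof of Lemma 3.3.* (a) Let $(x,y)\in\mathcal T$ and $\lambda\ge1$. By (8), $\mathcal Le^{\lambda z}\le M_1\lambda^2e^{\lambda z}$ on all of $[-L,L]$, including the endpoints. Hence $P^te^{\lambda z}\le e^{M_1\lambda^2t}e^{\lambda z}$. Since $1-\chi_x\le e^{\lambda(z-x)}$, $L\ge1$ and $0\le\eta\le x$, we get

$$\Phi(y)-K=\langle P^t(1-\chi_x),\chi_y\rangle\le e^{M_1\lambda^2t}\Big(e^{-\lambda(L+x)}+\frac{e^{-2\lambda\eta}}{\lambda}\Big)\le\frac2\lambda\,e^{M_1\lambda^2t-\lambda\eta}.$$

On the other hand, $\Phi(y)-K=N_0(x,y)-N_\theta(x,y)$. Integrate (4) over the angles $\omega\in[\theta/2,\theta]$ and use $1-\cos\omega\ge\omega^2/3$. This gives

$$\Phi(y)-K\ge\frac{\theta}{4\pi}\,e^{-L^2-12b^2},\qquad b=\frac{\eta}{\theta}.$$

Choose $\lambda=M_2(1+b)/\theta$ with $M_2=8\pi e^{L^2+1}$. Then $\lambda\ge1$, and the two estimates give

$$1+b^2\le M_1\lambda^2t\le2M_1M_2^2(1+b^2)\,\frac{t}{\theta^2}.$$

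This proves (a).

(b) The case $y=L$ follows from Lemma 3.2, so let $0\le y<L$. Put

$$g_r(z)=\Phi\Big(\frac{y-z}{\sqrt{2\kappa(y)r}}\Big).$$

Then $\partial_rg_r=\kappa(y)g_r''$, and $g_r\to\chi_y$ in $L^2(\gamma_L)$ as $r\to0$. Also

$$|g_r'(z)|+|z-y|\,|g_r''(z)|\le Mr^{-1/2}.\tag{23}$$

We claim that $\mathcal Lg_r-\partial_rg_r\le Mr^{-1/2}$ on $[-L,L]$. In the interior, the left side equals

$$(\kappa(z)-\kappa(y))\,g_r''+(\kappa'(z)-z\kappa(z))\,g_r',$$

and (23) applies. At both endpoints, $|\mathcal Lg_r|\le Mr^{-1/2}$ by (8). At $z=L$ we have $\partial_rg_r\ge0$. At $z=-L$ we have $|z-y|\ge1$, so (23) bounds $|\partial_rg_r|$. This proves the claim.

Integrating $\frac{d}{dr}P^{t-r}g_r=P^{t-r}(\partial_rg_r-\mathcal Lg_r)$ over $(0,t)$ gives $P^t\chi_y\le g_t+M\sqrt t$. Evaluating at $z=y$,

$$u(t,y,y)\le\tfrac12+M\sqrt t.$$

When $x=y$ we have $\zeta=y\tau\in[0,L]$. So (11) gives $w\le M\sqrt t/\phi(L)$.

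(c) By the spectral theorem, $E(t)=\Phi(y)-K(t,y,y)$ is concave, and $E(0)=0$. Hence $E'(t)\le E(t)/t$. By (4),

$$E(t)\le\frac{\theta}{2\pi},\qquad E'(t)\ge\frac{e^{-L^2}}{2\pi}\,\dot\theta.$$

Therefore $\dot\theta\le e^{L^2}\theta/t$. Q.E.D.
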